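# Nucleation and the mean-potential law in spatial evolutionary games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponential order of the fixation probability $\rho$ of a single mutant in bistable games on a lattice. We consider pairwise comparison dynamics with two strategies and finite-range payoffs on a torus of $N=L^d$ sites, $d\ge3$. The selection pressure $w$ tends to zero, $L$ is at least of order $w^{-1/2}$, and the potential of the game is assumed to have a single nondegenerate barrier. For small $L\sqrt w$, the one-dimensional potential gives the exact exponent. For $L\sqrt w\to\infty$, the outcome depends on two weighted means of the potential. If the residents' mean is the lower one, then $\rho\le e^{-cNw}$. If it is the higher one, then $\ln\rho\sim-Vw^{1-d/2}$, where $V\in(0,\infty)$ is a least action that does not depend on $N$. The resident strategy then loses its evolutionary stability at $\ln N\sim Vw^{1-d/2}$.

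**Introduction.** Evolutionary game theory describes populations in which profitable strategies are copied more often than others. In an infinite population, a strategy is stable if rare mutants decline. In a finite one, a mutant may take over by chance. Nowak et al. [1] therefore required that its fixation probability $\rho$ be smaller than the neutral value $1/N$.

Nałęcz-Jawecki and Miękisz [2] expressed this requirement through a potential function. If their potential is written as $Nw\varphi$, where $w$ is the selection pressure, then for large $N$ and small $w$ their formula reads
$$N\rho\approx e^{Nw\varphi(0)}\Big/\int_0^1e^{Nw\varphi(u)}\,du. \tag{1}$$
Linearization gives the mean-potential law, which contains the $1/3$ law of [1]: the resident is stable when
$$\varphi(0)<\int_0^1\varphi(u)\,du. \tag{2}$$
By Jensen's inequality, (2) keeps the right side of (1) below one for every $Nw>0$.

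This construction needs the state of the population to be one number. In space, mutants can cross the potential barrier in a small region and spread from there. We ask how far (1) and (2) survive, and what replaces them.

On graphs, $\rho$ is known to first order in $w$ [3,4], and there are diffusion limits for $w$ of order $1/N$ [5]. Stability on networks has also been studied through a one-dimensional diffusion approximation [6]. On $\mathbb Z^d$, $d\ge3$, Cox, Durrett and Perkins [7] derived a reaction–diffusion equation and used its fronts to decide which type takes over; see [8] for games and [9] for the torus. These results do not give the size of the probability that one mutant crosses a spatial barrier. Barrier crossing in related spatial populations has been treated by formal methods [10,11]. Here we find its exponent rigorously, with no upper restriction on the population size, and deduce a spatial mean-potential law.

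**Pairwise comparison dynamics on a lattice.** Players occupy the $N=L^d$ sites of $(\mathbb Z/L\mathbb Z)^d$, where $d\ge3$. We put $\xi(x)=1$ if $x$ plays $A$ and $\xi(x)=0$ if $x$ plays $B$. For a function $\psi$ of finitely many sites, let $\psi_x(\xi)=\psi(\xi(x+\cdot))$. The payoff of $x$ is $f_x(\xi)$, where $f$ is any fixed function of this kind. Multi-player games are therefore included.

In each step, a random player $x$ chooses a random nearest neighbor $y$ and adopts its strategy with probability $\frac12+\frac12g_w(f_y-f_x)$. We assume that $g_w$ is odd and that, on the finitely many payoff differences, $|g_w|\le w$ and $g_w/w\to g$ as $w\to0$. After normalization of $w$, this covers the stronger-wins, linear and Fermi rules of [2].

Let $\rho$ be the probability that a single $A$-player takes over. We say that $B$ *resists replacement* if $\rho<1/N$. The other condition for stability in [1] is a direct comparison of payoffs, and we do not discuss it.

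**Potential and action.** For $w=0$ the dynamics is the voter model. Its equilibrium on $\mathbb Z^d$ with density $u$ is constructed as follows [12]. Run coalescing random walks from all sites, group the sites whose walks eventually meet, and give each class independently the strategy $A$ with probability $u$. The equilibrium mean $\tilde\psi(u)$ of a local function $\psi$ is a polynomial. Put
$$\psi^F=\sum_{y\sim0}g(f_y-f_0)(\xi(y)-\xi(0)),\qquad \psi^\sigma=\frac12\sum_{y\sim0}|\xi(y)-\xi(0)|,$$
and call their equilibrium means $F(u)$ and $\sigma(u)$. Then $\sigma(u)=\kappa u(1-u)$, where $\kappa/2d>0$ is the escape probability of the simple random walk, and $|F|\le2\sigma$. The *potential* is the polynomial defined by
$$\varphi'(u)=-F(u)/\sigma(u). \tag{3}$$
Thus $-\varphi'/2$ is the mean of $g(f_A-f_B)$ over edges joining an $A$-player to a $B$-player. This is the lattice version of the rule in [2].

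Throughout we assume that both pure states are local minima, separated by one barrier:

**(H)** For some $u^*\in(0,1)$, we have $\varphi'>0$ on $[0,u^*)$, $\varphi'<0$ on $(u^*,1]$, and $\varphi''(u^*)<0$.

The mean potentials seen by the two kinds of players are
$$\langle\varphi\rangle_A=\int_0^12u\,\varphi(u)\,du,\qquad\langle\varphi\rangle_B=\int_0^12(1-u)\,\varphi(u)\,du.$$
Integration by parts gives
$$\int_0^1F=\frac\kappa2\big(\langle\varphi\rangle_B-\langle\varphi\rangle_A\big). \tag{4}$$

For $0<\ell<\infty$ let $X=\mathbb R^d/\ell\mathbb Z^d$, and for $\ell=\infty$ let $X=\mathbb R^d$. The set $\mathcal X$ of measurable profiles $X\to[0,1]$ is compact and metrizable in the weak-* topology. A *path* is a function $u\in C([0,T],\mathcal X)$ that solves, in distributions,
$$\partial_tu=\Delta u+F(u)+2\sigma(u)h,\qquad I(u):=\int_0^T\!\!\int_X\sigma(u)h^2<\infty. \tag{5}$$
We call $h$ the control and $I$ the action. In terms of the *residual* $r=\partial_tu-\Delta u-F(u)$, the action is $\iint r^2/4\sigma(u)$.

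Let $D_R$ be the ball of radius $R$ about the origin of $X$, and let $\mathcal O_R=\{u:\int_{D_R}(1-u)<1/R\}$. These open sets shrink to the profile $1$. The least action needed to pass from $0$ to $1$ is
$$V_\ell=\lim_{R\to\infty}\inf\{I(u):T>0,\ u_0=0,\ u_T\in\mathcal O_R\}. \tag{6}$$

**Nucleation law.** Our main result is the spatial counterpart of (1).

**Theorem 1.** *Let $d\ge3$ and assume (H). If $w\to0$ and $L\sqrt w\to\ell\in(0,\infty]$, then*
$$w^{d/2-1}\ln\rho\longrightarrow-V_\ell.$$

When $\ell=\infty$, the side $L$ may grow arbitrarily fast.

**Theorem 2.** *Under the same assumptions, $V_\ell>0$ for all $\ell$, and:*

*(a) There is $\ell_0>0$ such that $V_\ell=\ell^d(\varphi(u^*)-\varphi(0))$ for $\ell\le\ell_0$.*

*(b) If $\langle\varphi\rangle_B>\langle\varphi\rangle_A$, then $V_\ell$ is bounded on $(0,\infty]$. Otherwise $V_\infty=\infty$.*

Part (a) says that $\ln\rho\sim-Nw(\varphi(u^*)-\varphi(0))$, which is the exponent in (1). In the first case of (b), formula (1) fails on large tori, because the exponent stops growing with $N$.

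**Spatial mean-potential law.** In large lattice populations, criterion (2) is replaced by $\langle\varphi\rangle_B<\langle\varphi\rangle_A$.

**Theorem 3.** *Let $d\ge3$, assume (H), and consider all tori with $L\ge w^{-1/2}$.*

*(a) If $\langle\varphi\rangle_B<\langle\varphi\rangle_A$, there are $c,w_0>0$ such that $\rho\le e^{-cNw}<1/N$ for $w<w_0$.*

*(b) If $\langle\varphi\rangle_B>\langle\varphi\rangle_A$, then for every $\eta>0$ there is $w_0>0$ such that, for $w<w_0$,*
$$\rho<1/N\quad\text{if }\ln N\le(1-\eta)V_\infty w^{1-d/2},$$
$$\rho>1/N\quad\text{if }\ln N\ge(1+\eta)V_\infty w^{1-d/2}.$$

To prove the theorems, we first relate the process to the action on bounded time intervals. We then treat the three things such estimates miss: a long stay near the critical droplet, the start from one individual, and the removal of the last resident.

**Scaling and standard facts.** Put $\epsilon=\ell/L$ if $\ell<\infty$ and $\epsilon=\sqrt w$ if $\ell=\infty$. Let
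$$K=\epsilon^{2-d}\sim w^{1-d/2}.$$
We let $x$ copy each neighbor $y$ at rate $\epsilon^{-2}(1+g_w(f_y-f_x))$, which does not change $\rho$. We identify $\xi$ with the periodic function equal to $\xi(x)$ on the cube of side $\epsilon$ centered at $\epsilon x$. Its mass is $m(\xi)=\epsilon^d\sum_x\xi(x)$, and $m_t=m(\xi_t)$. We write $\langle\xi,G\rangle=\int\xi G$. Constants $c,C$ do not depend on $w$, $L$ or the configuration.

For bounded $h$, equation (5) has a unique solution from each $u_0\in\mathcal X$ and obeys the comparison principle. At positive times, the solution depends continuously on $u_0\in\mathcal X$ in the locally uniform topology.

Let $S_t$ be the flow with $h=0$, and let $p_t$ be the heat kernel of $\Delta$. Since $\iint r^2\le\kappa I$, Duhamel's formula gives
$$\begin{gathered}|S_tu-S_tv|\le e^{Ct}p_t*|u-v|,\qquad|\nabla S_1u|\le Cp_2*u,\\ \|u_{t+s}-S_su_t\|_2^2\le Ce^{Cs}I(u|_{[t,t+s]}).\end{gathered} \tag{7}$$
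Testing (5) against $\exp(-\sqrt{1+|x|^2}/R)$ with $R\to\infty$, or against $1$ on a torus, gives
$$\|u_t\|_1^{1/2}\le e^{Ct}\big(\|u_0\|_1^{1/2}+C\sqrt{tI(u)}\big). \tag{8}$$
If $u_0=0$, then $F(u)+r\in L^2$, so $\partial_tu,\Delta u\in L^2$. Multiplying (5) by $\partial_tu$, with $W(u)=\int_0^uF$, we get
$$\int_0^T\|\partial_tu\|_2^2\,dt+\int_X\big(|\nabla u_T|^2-2W(u_T)\big)\le\kappa I(u). \tag{9}$$

We use two results of Aronson and Weinberger [13], valid under (H).

* If $u\ge u^*$ and $u\not\equiv u^*$, then $S_tu\to1$ locally uniformly.
* If $\int_0^1F>0$, there are $\theta<1$ and $R$ such that $S_t(\theta\mathbf 1_{D_R})\to1$ locally uniformly in $\mathbb R^d$.

By (7), $1-S_1u\le Cp_1*(1-u)$. Hence, if $\ell<\infty$ or $\int_0^1F>0$, a large $R_1$ satisfies
$$S_tu\to1\ \text{ locally uniformly, and uniformly in }u\in\mathcal O_{R_1}. \tag{10}$$
For $\ell<\infty$ this follows by comparison with a constant larger than $u^*$.

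Fix $a,c_0>0$ with $F'\le-c_0$ on $[0,3a]\cup[1-3a,1]$. Fix $\delta_0>0$ such that $\|u\|_2\le\delta_0$ implies $\|S_1u\|_\infty\le a$. Finally, for $R\ge1$ the cutoff $\omega_R=(1-|x|^2/R^2)_+$ satisfies, inside $D_R$ and for any $M\ge0$,
$$-\Delta\omega_R^2+2M|\nabla\omega_R^2|\le4M^2\omega_R^2+4R^{-2}\big((d+1)\omega_R-1\big)\le C_M\,\omega_R^2. \tag{11}$$

**From the discrete process to the continuous one.** We use Bernstein's inequality for martingales. If the jumps are at most $b$ and the predictable quadratic variation is at most $v$, a deviation of size $z$ has probability at most $2\exp(-z^2/2(v+bz))$.

**Lemma 1.** *We have $|\frac d{dt}\mathbb Em_t|\le C\,\mathbb Em_t$. For fixed $T,M$, small $\epsilon$, $t\le T$ and any initial configuration, the following hold.*

*(i) If $j\ge1$ and a function $G$ on the rescaled torus has $|G|\le M$ and $\|G\|_2^2\le Mj$, then*
$$\mathbb P\big(|\langle\xi_t,G\rangle-\mathbb E\langle\xi_t,G\rangle|\ge j/M\big)\le2e^{-cKj}.$$

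*(ii) For all sufficiently small $\theta>0$, $\ \mathbb Ee^{\theta Km_t}\le\exp(\theta K\,\mathbb Em_t+C\theta^2Km_0)$.*

*(iii) If $m_0\le K$, then with probability at least $1-e^{-K/\epsilon}$ all $A$-players up to time $T$ lie in a deterministic set of $\epsilon^{-C}$ sites.*

*Proof.* Construct the process from two kinds of events for each ordered pair of neighbors. At rate $\epsilon^{-2}(1-w)$, $x$ copies $y$. At the bounded rate $2w\epsilon^{-2}$, it does so with probability $(w+g_w)/2w$. The first kind preserves the mean mass, and the second acts only next to $A$-players. This proves the first assertion.

Run two configurations that differ only at $x_0$ with the same events. The probability $q_t(x)$ that they differ at $x$ satisfies
$$\dot q_t(x)\le(1-w)\epsilon^{-2}\sum_{y\sim x}(q_t(y)-q_t(x))+C\sum_{|z|\le C}q_t(x+z).$$
Thus $q_t(x)\le\Gamma_t(x-x_0)$ for a kernel with $\sum_x\Gamma_t(x)\le e^{Ct}$.

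Let $U_s(\xi)=\mathbb E_\xi\langle\xi_{t-s},G\rangle$. Flipping $x$ changes $U_s$ by at most $c_x$, where $c_x\le C\epsilon^d\|G\|_\infty$ and, by Young's inequality, $\sum c_x^2\le C\epsilon^d\|G\|_2^2$. Each site flips at rate at most $C\epsilon^{-2}$. The martingale $U_s(\xi_s)$ therefore has quadratic variation at most $Cj/K$, and (i) follows.

For (ii), take $G=1$ and $Z=K[\theta U_s+\theta^2\alpha(s)m]$ with $\alpha\ge0$. The total jump rate is at most $C\epsilon^{-2-d}m$. If $\theta\alpha\le1$, the jumps of $Z$ are at most $C\theta\epsilon^2$. The drift of $e^Z$ is then at most $e^ZK\theta^2m(\alpha'+C\alpha+C)$. Choose $\alpha$ to make this vanish, with $\alpha(t)=0$, and take $\theta$ small. Then $e^Z$ is a supermartingale, which gives (ii).

For (iii), a chain of $n=\lfloor\epsilon^{-d}\rfloor$ successive copying events leaves a given site by time $T$ with probability at most $(CT\epsilon^{-2})^n/n!\le e^{-n}$. Sum over the initial $A$-players. ∎

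Let $P_t$ be the semigroup of the process with $w=0$.

**Lemma 2.** *Fix $\tau>0$ and a local function $\psi$. The error $P_\tau\psi_x(\xi)-\tilde\psi(p_\tau*\xi(\epsilon x))$ tends to zero uniformly in $x$ and $\xi$. If $\psi$ vanishes on the all-$B$ configuration, the sum over $x$ of the absolute errors is $o(1)\sum_x\xi(x)$.*

*Proof.* By voter-model duality [12], $P_\tau\psi_x(\xi)$ is the mean of $\psi$ evaluated at the values $\xi(x+Y_z)$. Here the $Y_z$ are the positions, at unscaled time $\tau\epsilon^{-2}$, of coalescing walks started from the sites $z$ on which $\psi$ depends.

Stop the coalescence at a large unscaled time $s$. The probability of a later meeting is at most $Cs^{1-d/2}+C\tau\epsilon^{-2}L^{-d}$. By the local central limit theorem, the endpoint of each remaining walk is within $o(1)$, in total variation, of the law obtained by integrating $p_\tau$ over the lattice cubes.

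Letting $s\to\infty$ slowly, we couple $(Y_z)$ with a vector $(Y'_z)$ so that $\mathbb P(Y\ne Y')\to0$. In $Y'$, the equilibrium classes receive independent positions with this Gaussian law. Using $Y'$ in place of $Y$ gives exactly $\tilde\psi(p_\tau*\xi(\epsilon x))$, which proves the first claim.

For the second, the error is at most $C\,\mathbb E[\mathbf 1_{Y\ne Y'}\sum_z(\xi(x+Y_z)+\xi(x+Y'_z))]$. The coupling does not depend on $x$, so we can sum over $x$. ∎

The next proposition follows the general scheme of hydrodynamic large deviations [14].

**Proposition 3.** *Fix $T$, and suppose that the initial configurations converge to $u_0\in\mathcal X$.*

*(a) Condition the process on events of probability at least $e^{-\lambda K}$. The conditioned laws on $[0,T]$ are tight, and every limit is supported on paths from $u_0$ with $I\le\lambda$.*

*(b) Let $h$ be bounded, compactly supported and continuous, apart from jumps at finitely many times. Let $u$ solve (5) from $u_0$. For every open $\mathcal O\ni u_T$,*
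$$\liminf K^{-1}\ln\mathbb P(\xi_T\in\mathcal O)\ge-I(u).$$

*The same holds, with $F$ replaced by $0$, if $\epsilon\to0$ is instead chosen so that $w/\epsilon^2\to0$ and $\epsilon L\to\infty$.*

*Proof.* Let $G(t,x)$ be smooth with compact support. Put
$$\Phi_t=\epsilon^d\sum_xG(t,\epsilon x)\psi_x,\qquad\chi_t=\int_0^\tau P_s\Phi_t\,ds.$$
Then $|\chi_t|+|\partial_t\chi_t|\le C\tau$. By the coupling in Lemma 1, the single-site increments of $\chi_t$ are at most $C\tau\epsilon^d$ and have sum at most $C\tau$.

The voter generator maps $\chi_t$ to $P_\tau\Phi_t-\Phi_t$, and selection adds $O(\tau)$. The martingale part of $\chi_t(\xi_t)$ has quadratic variation at most $C\tau^2/K$. For small fixed $\tau$ and then small $\epsilon$, Bernstein's inequality and Lemma 2 give
$$\mathbb P\Big(\Big|\int_0^T\Phi_t(\xi_t)\,dt-\iint G\,\tilde\psi(p_\tau*\xi_t)\Big|>\sqrt\tau\Big)\le2e^{-cK/\tau}. \tag{12}$$
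Similarly, $\langle\xi_t,G\rangle$ has bounded drift and quadratic variation of rate $O(1/K)$. It oscillates by more than $\tau^{1/4}$ in some time interval of length $\tau$ with probability at most $C\tau^{-1}e^{-cK/\sqrt\tau}$.

Now let $\mathbb Q$ be any laws whose relative entropy $\mathcal H$ with respect to $\mathbb P$ is $O(K)$. We have the entropy inequality $\mathbb Q(E)\ln(1/\mathbb P(E))\le\ln2+\mathcal H$. It shows that both exceptional events have vanishing $\mathbb Q$-probability as $\epsilon\to0$ and then $\tau\to0$.

Hence the laws $\mathbb Q$ are tight, with continuous limits $u$. Moreover, $\int\Phi_t(\xi_t)dt$ converges, jointly with the process, to $\iint G\,\tilde\psi(u)$. By approximation, this extends to weights $G$ with the regularity of $h$.

(a) The conditioned laws have $\mathcal H\le\lambda K$. For a test function $H$, the exponential martingale associated with $K\langle\xi_t,H_t\rangle$ equals $e^{KJ}$ at time $T$, where by Taylor expansion
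$$\begin{aligned}J={}&\langle\xi_T,H_T\rangle-\langle\xi_0,H_0\rangle-\int_0^T\langle\xi_t,\partial_tH+\Delta H\rangle\,dt\\&-\int_0^T\epsilon^d\sum_x\big(H\psi^F_x+H^2\psi^\sigma_x\big)\,dt+o(1).\end{aligned}$$
The conditional probability that $J>\lambda+\eta$ is at most $e^{-\eta K}$. Using a countable dense set of test functions, every limit therefore satisfies, almost surely,
$$\langle r,H\rangle-\iint\sigma(u)H^2\le\lambda\quad\text{for all }H,$$
where $r$ is its distributional residual. The Riesz theorem in $L^2(\sigma(u)\,dx\,dt)$ gives $r=2\sigma(u)h$ with $\iint\sigma(u)h^2\le\lambda$.

(b) Define $\mathbb Q$ by adding $h(t,\epsilon x)(\xi(y)-\xi(x))$ to the rate at which $x$ copies $y$. Then
$$\mathcal H=(1+o(1))K\,\mathbb E_{\mathbb Q}\int_0^T\epsilon^d\sum_xh^2\psi^\sigma_x\,dt=O(K).$$
The drift of $\xi(x)$ gains the term $2h\psi^\sigma_x$, and the martingale parts of $\langle\xi_t,H\rangle$ vanish in the limit. Every limit thus solves (5), and so equals $u$. It follows that $\mathcal H/K\to I(u)$ and $\mathbb Q(\xi_T\in\mathcal O)\to1$. The entropy inequality gives the claim.

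If $w/\epsilon^2\to0$, the only change is that the term $\psi^F$ disappears. ∎

Taking $h=0$ in this proof and using the compactness of $\mathcal X$, we recover a law of large numbers of the kind proved in [7,9]. For integrable $G$,
$$\sup_\xi\sup_{t\le T}\big|\mathbb E_\xi\langle\xi_t,G\rangle-\langle S_t\xi,G\rangle\big|\to0. \tag{13}$$

**Paths below the barrier.** The following lemma is the key step. A path that stays large for a long time can be widened at almost no cost until it takes over. Consequently, everything reachable with action below $V_\ell$ must decay within a uniform time.

**Lemma 4.** *For every $\lambda<V_\ell$ there are $T_0,\delta>0$ such that every path on $[0,T]$ with $T\ge1$, $\|u_0\|_1\le\delta$ and $I(u)\le\lambda$ satisfies $\|S_{T_0}u_T\|_\infty\le a$.*

*Proof. Step 1: we may assume $u_0=0$.* For $t\le\sqrt\delta$ put
$$\theta(t)=\sin^2\Big(\frac\pi2\,\frac{\ln(1+t/\delta)}{\ln(1+\delta^{-1/2})}\Big),$$
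and put $\theta=1$ afterwards. The residual of $\theta u$ is $\theta r+\theta'u+[\theta F(u)-F(\theta u)]$. We have
$$\sigma(\theta u)\ge\theta\sigma(u),\qquad\sigma(\theta u)\ge\kappa\theta(1-\theta)u,$$
and the bracket is at most $4\sigma(\theta u)$ in absolute value. By (8), $\|u_t\|_1\le C(\delta+t)$ for $t\le1$. The triangle inequality now gives
$$\sqrt{I(\theta u)}\le\sqrt\lambda+C\,(\ln(1/\delta))^{-1/2}.$$
After increasing $\lambda$ slightly, it suffices to treat paths from $0$.

*Step 2: we may assume $\|S_tu_T\|_\infty\to0$ as $t\to\infty$.* Suppose the lemma holds for such paths. Along any path from $0$ with $I\le\lambda$, the function $t\mapsto\|S_{T_0}u_t\|_\infty$ is continuous and starts at $0$. It cannot take a value in $(a,2a)$, since $u_t$ would then decay and the lemma would apply. Hence it stays at most $a$.

*Step 3: a long quiet interval.* Extend the path by the free flow. Eventually $u\le u^*$, so that $W(u)\le0$. By (9),
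$$\int_0^\infty\|\partial_tu\|_2^2\,dt\le\kappa\lambda.$$

Suppose that $\|S_{T_0}u_T\|_\infty>a$. Then $\|u_t\|_2>\delta_0$ on $[T,T+T_0-1]$. Move the origin of time to the last moment before $T$ at which $\|u_t\|_2=\delta_0$.

Fix a small $\beta>0$. If $T_0$ is large enough in terms of $\beta$ and $\lambda$, then one of the intervals $[\beta^{-j},\beta^{-j-1}]\subset[0,T_0-1]$, $j\ge0$, carries at most $\beta$ of the action and of the integral above. On that interval,
$$\|u_t\|_2\le\delta_0+\sqrt{\kappa\lambda\beta^{-j}}+\sqrt{\beta^{-j}}.$$
Put $n=\lfloor\beta^{-j-1}/3\rfloor$ and shift time again. We obtain
$$I(u|_{[0,2n]})\le\beta,\qquad\delta_0^2\le\|u_t\|_2^2\le C\beta n\quad(0\le t\le2n). \tag{14}$$

Let $v_k=S_1u_k$ and $e_k=|u_{k+1}-v_k|$. By (7),
$$\sum_{k<2n}\|e_k\|_2^2\le C\beta,\qquad|v_{k+1}-S_1v_k|\le Cp_1*e_k.$$

Fix $\eta\in(0,a)$. For small $\beta$, there is $k^*\in[n,2n)$ with $\sup v_{k^*}>u^*-\eta$. Indeed, $F(v)\le-c_\eta v$ on $[0,u^*-\eta]$. If there were no such $k^*$, we would have $\|v_{k+1}\|_2\le e^{-c_\eta}\|v_k\|_2+C\sqrt\beta$ throughout this range. This would give $\|u_{2n}\|_2\le C_\eta\sqrt\beta$, contradicting (14).

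*Step 4: widening.* Fix $R$, and for $k\le k^*$ put
$$\hat v_k(x)=\max_{|y|\le kR/n}v_k(x+y).$$
By comparison, $S_1\hat v_k$ dominates the translates of $S_1v_k$ by $|y|\le kR/n$. Translates of $p_1$ and $p_2$ by at most $2R$ are bounded by $C_Rp_3$. The gradient bound in (7) therefore gives
$$S_1\hat v_k\ge\hat v_{k+1}-z_k,\qquad z_k=C_R\,p_3*(e_k+u_{k+1}/n).$$
By (14), $\sum_k(\|z_k\|_2^2+\|z_k\|_\infty^2)\le C_R\beta$. Define $\zeta_0=0$ and $\zeta_{k+1}=e^{-c_0}p_1*\zeta_k+z_k$. For small $\beta$,
$$\sum_k\|\zeta_k\|_2^2\le C_R\beta,\qquad\|\zeta_k\|_\infty\le C_R\sqrt\beta\le\eta.$$

We absorb these errors by a subsolution of Fife–McLeod type [15]. For $0\le t\le1$, let $\zeta=e^{-c_0t}p_t*\zeta_k$ and $\underline u=S_t\hat v_k-\zeta$. Wherever $\underline u>0$,
$$\partial_t\underline u-\Delta\underline u=F(\underline u+\zeta)+c_0\zeta\le F(\underline u)+2\sigma(\underline u)\,C_1\zeta.$$
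If $\underline u\le a$ or $\underline u\ge1-a$, the inequality holds because $F'\le-c_0$. Elsewhere it holds for a large fixed $C_1$, because $\sigma(\underline u)\ge\sigma(a)$.

Start from $v_0$, which is reached from $u_0$ for free, and apply the control $C_1\zeta$ in each unit of time. By comparison and induction, the solution at time $k$ is at least $\hat v_k-\zeta_k$. At time $k^*$ it is at least $u^*-2\eta$ on a ball of radius $R$. The added action is at most $C_R\beta$. Translate the whole path so that this ball is $D_R$.

*Step 5: contradiction.* Choose $R_2$ and $\gamma>0$ so that reaching $\mathcal O_{R_2}$ from $0$ requires action larger than $\lambda+2\gamma$. Take a bounded nonzero control $h_0\ge0$ with compact support and $\kappa\iint h_0^2<\gamma$.

By the first Aronson–Weinberger result, $h_0$ followed by the free flow carries the constant $u^*$ into $\mathcal O_{R_2}$. By continuity and comparison, it does the same for every profile above $(u^*-2\eta)\mathbf 1_{D_R}$, if $\eta$ is small and $R$ is large. Choose $\eta,R$ in this way, then $\beta$, and finally $T_0$. We reach $\mathcal O_{R_2}$ with action at most $\lambda+C_R\beta+\gamma<\lambda+2\gamma$, a contradiction. ∎

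**Paths above the barrier.** A path in (6) starts from zero and may use an unbounded control. We replace it by one to which Proposition 3(b) applies.

**Lemma 5.** *Let $\lambda>V_\ell$, let $R$ be large, and let $u^0\in\mathcal X$ be nonzero. Some control as in Proposition 3(b) carries $u^0$ into $\mathcal O_R$ with action less than $\lambda$.*

*Proof.* Take a path $u$ from $0$ with $u_T\in\mathcal O_R$ and $I(u)<\lambda$. Extend it by zero to negative times and by the free flow beyond $T$.

Let $\varrho$ be the probability density on $\mathbb R^{1+d}$ proportional to $\exp(-\sqrt{1+(t^2+|x|^2)/\tau^2})$, and put $v=\varrho*u$. For small $\tau$ we have $v_T\in\mathcal O_R$. On $(-\infty,T]\times X$, the function $v$ is integrable by (8), and
$$0<v\le1-c_\tau,\qquad|\partial_tv|+|\nabla v|+|\Delta v|\le C_\tau v.$$
Also $\|v_t\|_\infty\to0$ as $t\to-\infty$.

The residual of $v$ is $\varrho*r+[\varrho*F(u)-F(v)]$. By concavity, $\varrho*\sigma(u)\le\sigma(v)$. The Cauchy–Schwarz inequality then gives $\iint(\varrho*r)^2/4\sigma(v)\le I(u)$. The bracket is at most $4\sigma(v)$ in absolute value and tends to zero in $L^1$ as $\tau\to0$. We may therefore fix $\tau$ so that $v$ has action less than $\lambda$ on $(-\infty,T]$.

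Put $\underline u=v$ if $\ell<\infty$, and $\underline u=\omega_{R'}^2v$ if $\ell=\infty$. Let $\underline h$ be the positive part of its residual divided by $2\sigma(\underline u)$, with $\underline h=0$ where $\underline u=0$. By (11), $\underline h$ is bounded uniformly in $R'$ and vanishes near $\partial D_{R'}$, so it is continuous. By dominated convergence, a large $R'$ gives
$$\iint\sigma(\underline u)\underline h^2<\lambda,\qquad\underline u_T\in\mathcal O_R.$$

Since $S_1u^0$ is continuous and strictly positive, it dominates $\underline u_{-T'}$ for some $T'$. Starting from $S_1u^0$ at time $-T'$, solve (5) for $\tilde u$ with the feedback control $h=\underline h\,\chi(\tilde u-\underline u)$. Here $\chi$ is a Lipschitz function with values in $[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\eta,\infty)$.

The function $\underline u$ is a subsolution, so $\tilde u\ge\underline u$ and $\tilde u_T\in\mathcal O_R$. The action is at most $\int_{-T'}^T\int(\sigma(\underline u)+\kappa\eta)\underline h^2$, which is less than $\lambda$ for small $\eta$. ∎

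**Upper bound in Theorem 1.** Fix $\lambda<V_\ell$ and take $T_0,\delta$ from Lemma 4. Call $\xi$ *subcritical* if $m(\xi)\le K$ and $\|S_{T_0}\xi\|_\infty\le2a$. We claim that there are $T_1\ge1$ and $\theta>0$ such that, for small $\epsilon$ and all subcritical $\xi$,
$$\mathbb E_\xi m_{T_1}\le\tfrac14m(\xi),\qquad\mathbb E_\xi e^{\theta Km_{T_1}}\le e^{\theta Km(\xi)/2}. \tag{15}$$
The second inequality follows from the first and Lemma 1(ii). For the first, we may assume $m(\xi)\ge\epsilon^d$.

Couple the process on $[t,t+\tau]$ with a voter model started from $\xi_t$. Common copying events preserve the mean number of discrepancies. The other events have bounded rates and act only next to $A$-players. The expected mass of discrepancies is thus at most $C\tau\,\mathbb Em_t$. By the second part of Lemma 2,
$$\frac d{dt}\mathbb Em_{t+\tau}\le\mathbb E\,\epsilon^d\sum_xF\big(p_\tau*\xi_t(\epsilon x)\big)+(C\tau+o(1))\,\mathbb Em_t.$$

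Fix $\tau$ small, and let $t\in[T_0,T_1]$. By (13) and Lemma 1(i),(iii), we have $p_\tau*\xi_t(\epsilon x)\le3a$ at all sites, outside an event of probability $e^{-cK}$. Lemma 1(ii) gives $\mathbb Em_t^2\le CK^2$, so that event contributes $o(\epsilon^d)=o(\mathbb Em_t)$.

Since $F(v)\le-c_0v$ for $v\le3a$, the right side is at most $-\frac12c_0\mathbb Em_t\le-\frac14c_0\mathbb Em_{t+\tau}$. Before time $T_0+\tau$, the mean mass grows by a bounded factor. A large $T_1$ therefore gives (15).

Now start from one mutant and observe the process at multiples of $T_1$. Let $\nu$ be the first step at which it is not subcritical. Fixation requires $\nu<\infty$. By (15), the expected number of steps before $\nu$ at which a mutant is present is at most $\sum_k4^{-k}\le2$.

Consider the last step before $\nu$ with mass at most $\delta$. For a fixed integer $J$, one of two things must happen after it. We bound both, uniformly over subcritical starting configurations of mass at most $\delta$.

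*The next $J$ observations are subcritical and have mass above $\delta$.* By (15), $\exp\theta K(m_{jT_1}+\frac12\sum_{i<j}m_{iT_1})$ is a supermartingale up to $\nu$. The probability is thus at most $e^{-\theta K\delta(J-1)/2}$. Choose $J$ so that this is at most $e^{-\lambda K}$.

*For some $j\le J$, the $j$th observation is not subcritical.* Its mass exceeds $K$ with probability at most $e^{-cK^2}$, by Lemma 1(ii). On any given unit cube, $S_{T_0}\xi_{jT_1}$ exceeds $2a$ with probability less than $e^{-\lambda K}$ for small $\epsilon$. Otherwise we could center the cube, pass to a subsequence, and obtain from Proposition 3(a) a path that contradicts Lemma 4. By Lemma 1(iii) and (7), only $\epsilon^{-C}$ cubes need to be considered.

The Markov property now gives $\rho\le\epsilon^{-C}e^{-\lambda K}$. Hence $\limsup K^{-1}\ln\rho\le-V_\ell$. ∎

**A large droplet takes over.**

**Lemma 6.** *Suppose that $\ell<\infty$ or $\int_0^1F>0$. From configurations in $\mathcal O_{R_1}$, strategy $A$ fixes with probability $1-o(1)$, uniformly. From a configuration with one $B$-player, it fails to fix with probability at most $e^{-cNw}$.*

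*Proof.* Let first $\ell=\infty$. Choose a rectangular grid of lattice points with rescaled spacings between $1$ and $3$. Number them $z_1,\dots,z_n$ so that consecutive points are grid neighbors. Then $n\to\infty$, and $Kn$ is of order $Nw$. Call $i$ *good* if $\xi(z_i+\cdot)\in\mathcal O_{R_1}$.

By (10) and (13), there is a time $T_2$ with the following property. If $i$ is good, the expected $B$-mass within distance $R_1+3$ of $z_i$, a time $T_2$ later, is at most $1/(2R_1)$.

Measure time in steps of length $T_2$. Call $(i,k+1)$ a *failure* if one of $i-1,i,i+1$ is good at step $k$ but $i$ is not good at step $k+1$. Apply Lemma 1(i) to a sum of indicators of balls, and use the Markov property. Any $j$ given space-time points are then all failures with probability at most $q^j$, where $q=e^{-cK}$.

We use the contour argument of oriented percolation [16]. In $[1,n]\times[0,t]$, with $t\ge2n$, keep the points of one parity. Join $(i,k)$ to $(i\pm1,k+1)$, and close an edge if its upper end is a failure. Goodness propagates along open edges. For a given bottom point and a given top point, we claim that
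$$\begin{aligned}\mathbb P(\text{no open path joins the two points})&\le o(1)+tq^{n/9},\\ \mathbb P(\text{no open path joins bottom to top})&\le tq^{n/9}.\end{aligned} \tag{16}$$

In either event, a self-avoiding dual path separates the source from the target. Orient it with the source on its right. Each of its eastward steps then crosses a closed edge. Its net displacement can be westward only if it joins the top and bottom, and then its length $l$ is at least $2n$. So at least $l/4$ steps are eastward, which requires at least $l/8$ failures.

There are at most $C3^l$ dual paths of length $l$ from a given endpoint, and at most $Ct$ possible endpoints. In the second event, $l\ge n-1$. In the first, a path with $l<n-1$ has an endpoint within distance $l$ of the source or target. Summing over $l$ proves (16).

Fix $\eta>0$ and start from any configuration with a good point. By (16) with $t=2n$ and one further step, each point is good at step $2n+1$ with probability $1-o(1)$. By (10) and (13), after a further bounded time there are at most $\eta N$ players of type $B$, with probability at least $1/2$.

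Until absorption, their number jumps at rate at least $2\epsilon^{-2}$. Each jump is downward with probability at least $(1-w)/2$. A walk with exactly this probability reaches $0$ from $j$ with probability $((1-w)/(1+w))^j$. Given that it does so, it takes $j/w$ jumps on average. By coupling and Markov's inequality, from any configuration with a good point $A$ therefore fixes within time $CN$ with probability at least $\frac18e^{-3\eta Nw}$.

Take $t=\lceil e^{5\eta Nw}\rceil$, and note that $\ln N=o(Nw)$. The probability that good points persist for $t$ steps without fixation is at most $\exp(-e^{\eta Nw})$. On the other hand, $q^{n/9}\le e^{-c_1Nw}$ with $c_1$ independent of $\eta$. Choose $\eta=c_1/10$. The two lines of (16) give the two assertions, because all points are good when there is only one $B$-player.

For $\ell<\infty$, take $R_1$ so large that $D_{R_1}=X$, and use a single point. It ceases to be good within $t$ steps with probability at most $tq$. The rest of the argument is unchanged. ∎

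**Height of the barrier.** We prove Theorem 2.

There is $T$ such that $\|S_Tu\|_2\le\frac12\|u\|_2$ whenever $\|u\|_2\le\delta_0$. By (7), a path from $0$ with small action satisfies $\|u_t\|_2\le C\sqrt{I(u)}$ at all times. Hence $V_\ell>0$.

For finite $\ell$, consider spatially constant paths. The control $h=\varphi'(u)$ gives $\dot u=\sigma\varphi'$ and action $\ell^d\int\varphi'\,du$. We can leave $0$ along $u=t^2$, and cross $u^*$ at unit speed, with arbitrarily small action. Thus
$$V_\ell\le\ell^d(\varphi(u^*)-\varphi(0)). \tag{17}$$

For the reverse inequality, let $\bar u$ be the spatial mean of $u$, and put
$$\Psi=\ell^d\varphi(\bar u)+\frac12\int(u-\bar u)^2,\qquad H=\varphi'(\bar u)+u-\bar u.$$
Along a path from $0$, the inequality $2Hh\le H^2+h^2$ gives
$$\frac{d\Psi}{dt}\le\int\sigma(u)h^2-\int|\nabla u|^2+\int\sigma(u)H\big(H-\varphi'(u)\big).$$
The last integrand is a polynomial in $(u,\bar u)$ that vanishes at $u=\bar u$. Its term linear in $u-\bar u$ integrates to zero. The integral is therefore at most $C\int(u-\bar u)^2$, with $C$ independent of $\ell$. If $(2\pi/\ell)^2\ge C$, Poincaré's inequality absorbs it. Every path to $\mathcal O_R$ with large $R$ passes through $\bar u=u^*$, so equality holds in (17). This proves (a).

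Suppose that $\int_0^1F>0$, and take $\theta,R$ from the second Aronson–Weinberger result. Let $\chi$ be a smooth compactly supported cutoff equal to $1$ on $D_R$. The path $\theta t^2\chi^4$, $0\le t\le1$, has finite action, and the free flow then carries it to $1$. This works on $\mathbb R^d$ and, by comparison, on all large tori. Together with (17), it bounds $V_\ell$.

If $\int_0^1F\le0$, then $W\le0$ on $[0,1]$. On $\mathbb R^d$, (9) and Sobolev's inequality give $\|u_T\|_{2d/(d-2)}^2\le CI(u)$. Hence $V_\infty=\infty$. By (4), this proves (b). ∎

**Lower bound in Theorem 1.** We may assume $V_\ell<\infty$. By Theorem 2, Lemma 6 then applies. It remains to turn one mutant into a nonzero profile at small cost.

Say that $\xi$ contains a *$j$-droplet* if at least half of the sites in $[-2^j,2^j)^d$ play $A$. We claim that there are $j_0,s_0,C$ with the following property. If $j\ge j_0$ and $2^j\max(\sqrt w,1/L)\le s_0$, then a $j$-droplet leads to a $(j+1)$-droplet with probability at least
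$$\exp\big(-C2^{j(d-2)}\big). \tag{18}$$

Consider (5) on $\mathbb R^d$ with $F=0$. Choose $R$ so that $\frac34\omega_R^2>\frac12$ on $[-2,2]^d$. By (11), the function $\frac34e^t\omega_R^2$, $t\le0$, is a subsolution whenever $h\ge0$ is large enough on $D_R$.

Every profile with mean at least $1/2$ on $[-1,1]^d$ exceeds a fixed positive constant on $D_R$ after one unit of free flow. It then dominates this subsolution at a fixed negative time. Thus one compactly supported control $h$ carries all such profiles, in a fixed time, to profiles with mean above $1/2$ on $[-2,2]^d$.

Take $C>\kappa\iint h^2$. If the claim were false, (18) would fail along a sequence with $j\to\infty$, $4^jw\to0$ and $2^{-j}L\to\infty$. This contradicts the last form of Proposition 3(b), used with lattice spacing $2^{-j}$.

A single mutant produces a $j_0$-droplet with probability bounded below, through a fixed sequence of jumps. For a small $s>0$, multiply (18) over successive scales until $s/2<2^j\epsilon\le s$. Since $d>2$, the sum of the exponents is of the order of its last term. The resulting droplet appears with probability at least $c\exp(-Cs^{d-2}K)$.

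Every limit point of configurations containing such a droplet is nonzero. By compactness, Lemma 5 and Proposition 3(b), they reach $\mathcal O_{R_1}$ with probability at least $e^{-(V_\ell+o(1))K}$, uniformly. Lemma 6 and the strong Markov property give
$$\liminf K^{-1}\ln\rho\ge-V_\ell-Cs^{d-2}.$$
Letting $s\to0$ proves Theorem 1. ∎

**Proof of Theorem 3.** It suffices to argue along sequences with $w\to0$ and $L\sqrt w\to\ell\in[1,\infty]$.

For (a), exchange the names of $A$ and $B$. This preserves (H) and reverses the sign of (4). Lemma 6 gives $\liminf(-\ln\rho)/Nw>0$ along every such sequence, and hence a uniform constant $c$. Moreover, $Nw\ge N^{1-2/d}$, so $e^{-cNw}<1/N$ for small $w$.

For (b), if $\ell<\infty$, then $\ln N=o(K)$ and $V_\ell>0$, so $\rho<1/N$. If $\ell=\infty$, then $\ln(N\rho)=\ln N-(V_\infty+o(1))K$ with $0<V_\infty<\infty$. Both assertions follow. ∎

**Model 1: Stronger wins.** Let each player receive the average payoff from a $2\times2$ game $M$ against its $2d$ neighbors, and let $g=\operatorname{sgn}$. Suppose that $M_{AA}\ge M_{AB}$ and $M_{BB}\ge M_{BA}$.

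Condition on the equilibrium classes and on the two different strategies at the ends of an edge. Then $g(f_A-f_B)$ is a nondecreasing function of the independent labels of the other classes. Its mean is either constant in $u$ or has a positive derivative on $(0,1)$. Hence (H) reduces to $\varphi'(0)>0>\varphi'(1)$, and Theorems 1–3 apply whenever these two inequalities hold. The same is true for every nondecreasing rule $g$.

**Model 2: Linear advantage.** Now let $g$ be linear and increasing. Let $M$ be any game with two strict symmetric Nash equilibria and mixed equilibrium $x^*$. We compute $\varphi$ by the coalescence identities used in [7,8].

Let $y,z$ be independent random neighbors of $x$. The probability that two walks never meet is harmonic in their separation away from zero. Hence $y,z$ lie in different classes with the same probability as $x,z$. It follows that, given that $x,y$ lie in different classes, $z$ joins each of these classes with the same probability $\alpha\in(0,\frac12)$.

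Both ends of an $AB$ edge therefore see the mean $A$-frequency $\alpha+(1-2\alpha)u$, and
$$\varphi'(u)=k\big[x^*-\alpha-(1-2\alpha)u\big],\qquad k>0.$$
Condition (H) holds for $\alpha<x^*<1-\alpha$. Criterion (2) becomes $x^*>(1+\alpha)/3$, while the spatial law becomes $x^*>1/2$.

For $(1+\alpha)/3<x^*<1/2$, strategy $B$ thus satisfies both the $1/3$ law and criterion (2) for the lattice potential. It nevertheless stops resisting replacement at $\ln N\sim V_\infty w^{1-d/2}$.

**Discussion.** The sign of (4) is the classical equal-area criterion for the direction of a bistable front. Its role in takeover on infinite lattices is due to [7,8], and the preference of local interaction for risk-dominant strategies is familiar from stochastic stability [17]. What is added here is the fate of one mutant: the exact exponent, the bound of volume order, and the population size at which stability is lost.

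The quantity $V_\ell$ is a quasipotential in the sense of Freidlin and Wentzell [18], and our upper bound adapts their decomposition into excursions. We assume neither reversibility nor monotonicity of the particle system. Lemma 4 makes it unnecessary to classify critical droplets.

In the nucleation regime, selection acts in the opposite way to (1). Increasing $w$ makes fixation exponentially *more* likely. The barrier per player is of order $w$, but only about $w^{-d/2}$ players have to cross it.

**Other directions.** We have not found the prefactor of $\rho$ or a closed form for $V_\infty$. When $\langle\varphi\rangle_A=\langle\varphi\rangle_B$, Theorems 1 and 2 hold, but we do not decide stability for all $N$. Dimensions one and two are not covered, because the voter model has no mixed equilibria there. Potentials with interior minima, which occur in multi-player games, are also outside our assumptions.

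**Summary.** For weakly selected games with a single nondegenerate barrier on tori of dimension at least three, with $L$ at least of order $w^{-1/2}$, we expressed the fixation exponent as a least action. It agrees with the one-dimensional potential when $L\sqrt w$ is small. In arbitrarily large populations, the resident resists replacement if its weighted mean potential is below that of the mutant. If it is above, resistance is lost at $\ln N\sim V_\infty w^{1-d/2}$.
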